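\documentclass[final,11pt,fleqn,leqno]{siamltex}
\usepackage{amsfonts}
\usepackage{amsmath}
\def\CC{{\mathbb C}}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Determinantal representations of bivariate polynomials by interpolation on parallel lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short construction of an $n\times n$ determinantal representation for every complex
bivariate polynomial of degree $n\ge 1$. It takes the roots of $n$ univariate polynomials and
$\mathcal{O}(n^4)$ arithmetic operations. The bivariate polynomial is never factored, no generic
choice is made, and repeated factors need no special treatment. This proves the result of Buckley
and Plestenjak for $n\le 5$ by a single argument and removes the restriction on the degree.
\end{abstract}

\begin{keywords}
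bivariate polynomial, determinantal representation, Hessenberg matrix, interpolation
\end{keywords}

\begin{AMS}
65F15, 65H04, 13P15, 14M12, 41A05.
\end{AMS}

\section{Introduction}
A \textit{determinantal representation} of a polynomial $p\in\CC[x,y]$ is an identity
$$p(x,y)=\det(xA+yB+C)$$
with constant complex square matrices $A$, $B$, and $C$. If $p$ has degree $n$, the matrices must be
at least $n\times n$. This size can always be attained, even with symmetric matrices, as was
shown by Dixon \cite{Dixon}; see also \cite[Remark 4.4]{Beauville}. Representations that are small
and easy to compute are of practical interest, because they turn a system of two bivariate
polynomials into a two-parameter eigenvalue problem \cite{PH}.

The simplest existence proof that we know of is due to Dickson \cite{Dickson}. He splits $p$ into
irreducible factors, finds for each factor a line that meets its curve in distinct points, and
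determines the entries of a Hessenberg matrix one diagonal at a time. Plestenjak \cite{Plestenjak}
obtained a numerical algorithm of a similar kind for square-free polynomials. Both constructions
need the intersection points to be distinct, so a polynomial with a repeated factor has to be
factored first. The representations in \cite{Uniform} avoid this step, but their size is $2n-1$.

Buckley and Plestenjak \cite{BP} proved that for $n\le 5$ an $n\times n$ representation of any
polynomial, square-free or not, can be computed from roots of univariate polynomials without symbolic
computation. They use a separate ansatz for each degree. The quintic case relies on a generic
rotation and on a second change of variables, and they explain why the approach stops at $n=6$.

We prove the same statement for all $n\ge 1$ in Theorem~\ref{thm:main}. The idea is to put $n-1$
\textit{different} parallel lines on the subdiagonal of a Hessenberg matrix. On the $k$th line the
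matrix is block triangular, and its $k$th column can be chosen so that the determinant vanishes at
$k$ prescribed points of that line. We take these points on the curve $p=0$. Together with the
points at infinity, they determine $p$. The proof consists of two short lemmas and uses nothing
beyond determinants, polynomial division, and the fundamental theorem of algebra.

The ingredients have earlier sources. The Hessenberg shape and its diagonal are Dickson's, and matching
$p$ along lines is the basis of the reduction in \cite{BP}, where two lines are used. Placing $k$
interpolation points on the $k$th line is the recipe of Berzolari and Radon; see
\cite{Radon,Stahl}, and \cite{Carnicer} for the syzygies of such point sets. Completing a Hessenberg
matrix column by column from the eigenvalues of its leading blocks appears in the work of Kostant and
Wallach \cite{KW} and of Parlett and Strang \cite{PS}. The general link between finite subschemes of a
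curve and its determinantal representations is the Hilbert--Burch theorem; see \cite[Section 3]{CM}.
Our contribution is the choice of the subdiagonal, which lets these ideas work together for every
polynomial. We have not found this construction in the literature.

Section~\ref{sec:lines} contains a normalization and the interpolation lemma. In
Section~\ref{sec:main} we introduce the ansatz and prove the theorem. Section~\ref{sec:alg} states
the algorithm and considers inexact roots. Two examples follow in Section~\ref{sec:ex}, and
Section~\ref{sec:conc} has the conclusions.

\section{Polynomials on parallel lines}\label{sec:lines}

The degree of a bivariate polynomial always means its total degree. Let $p$ have degree $n\ge 1$,
and let $h$ be its homogeneous part of degree $n$. We call $p$ \textit{monic} if its coefficient
at $x^n$ is $1$.

It is enough to consider monic polynomials. Indeed, $h(1,t)$ is a nonzero polynomial in $t$ of degree
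at most $n$, so $a=h(1,t)\ne 0$ for some $t\in\{0,1,\ldots,n\}$. The polynomial $p(x,y+tx)/a$ is monic of
degree $n$. If it equals $\det M(x,y)$, then
\begin{equation}\label{eq:back}
p(x,y)=\det\big(\operatorname{diag}(a,1,\ldots,1)\,M(x,y-tx)\big).
\end{equation}

From now on $\eta_1,\ldots,\eta_n$ are fixed distinct complex numbers, for instance $1,\ldots,n$.
They need not be related to $p$ in any way. The following lemma is Radon's observation for the lines
$y=\eta_k$, written in a form that allows repeated points.
\medskip

\begin{lemma}\label{lem:unique}
For $k=1,\ldots,n$ let $g_k\in\CC[x]$ have degree $k$. If $r\in\CC[x,y]$ has degree less than $n$ and
$g_k$ divides $r(x,\eta_k)$ for every $k$, then $r=0$.
\end{lemma}

\begin{proof}
Suppose that $r\ne 0$. Whenever $r(x,\eta_i)=0$, the polynomial $y-\eta_i$ divides $r$. Since
$\deg r<n$, this cannot happen for all $i$. Let $k$ be the largest index with $r(x,\eta_k)\ne 0$. Then
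$r=s\prod_{i>k}(y-\eta_i)$ with $\deg s<k$. Hence $r(x,\eta_k)$ is a nonzero polynomial of degree less
than $k$, and $g_k$ cannot divide it.
\end{proof}

\section{Polynomials of arbitrary degree}\label{sec:main}

Given $\alpha_1,\ldots,\alpha_n\in\CC$, we consider the upper Hessenberg matrix
\begin{equation}\label{eq:ansatz}
M(x,y)=\left[\begin{matrix}
x-\alpha_1y+c_{11} & c_{12} & \cdots & c_{1n}\\
\eta_1-y & x-\alpha_2y+c_{22} & \cdots & c_{2n}\\
 & \ddots & \ddots & \vdots\\
0 & & \eta_{n-1}-y & x-\alpha_ny+c_{nn}
\end{matrix}\right]
\end{equation}
with unknown constants $c_{jk}$, $1\le j\le k\le n$. Let $d_k(x,y)$ be its leading principal minor
of order $k$, and let $d_0=1$. The minor $d_k$ involves only the first $k$ columns, and as a
polynomial in $x$ it is monic of degree $k$.

Deleting row $j$ and column $k$ from the leading $k\times k$ block leaves a block triangular matrix
with determinant $d_{j-1}\prod_{i=j}^{k-1}(\eta_i-y)$. Expansion along column $k$ therefore gives
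\begin{equation}\label{eq:rec}
d_k=(x-\alpha_ky)\,d_{k-1}+\sum_{j=1}^k c_{jk}\,w_{jk}(y)\,d_{j-1},\qquad
w_{jk}(y)=\prod_{i=j}^{k-1}(y-\eta_i),
\end{equation}
where $w_{kk}=1$.
\medskip

\begin{lemma}\label{lem:columns}
For $k=1,\ldots,n$ let $g_k\in\CC[x]$ be monic of degree $k$. There are unique constants $c_{jk}$ such
that $d_k(x,\eta_k)=g_k$ for every $k$. With these constants, $g_k$ divides $\det M(x,\eta_k)$ for every $k$.
\end{lemma}

\begin{proof}
Suppose that the first $k-1$ columns are known. By \eqref{eq:rec}, the condition on column $k$ is
\begin{equation}\label{eq:system}
\sum_{j=1}^k c_{jk}\,w_{jk}(\eta_k)\,d_{j-1}(x,\eta_k)=g_k(x)-(x-\alpha_k\eta_k)\,d_{k-1}(x,\eta_k).
\end{equation}
The right-hand side has degree less than $k$. The numbers $w_{jk}(\eta_k)$ are nonzero because the
$\eta_i$ are distinct, so the polynomials that multiply $c_{1k},\ldots,c_{kk}$ have degrees exactly
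$0,\ldots,k-1$. Thus \eqref{eq:system} is a triangular system with a unique solution.

For $k<n$ the entry $(k+1,k)$ of $M(x,\eta_k)$ is zero. This matrix is then block triangular, and its
leading block has determinant $g_k$. For $k=n$ we have $\det M(x,\eta_n)=g_n$.
\end{proof}
\medskip

\begin{theorem}\label{thm:main}
For every $p\in\CC[x,y]$ of degree $n\ge 1$ there are complex $n\times n$ matrices $A$, $B$, and $C$
such that $\det(xA+yB+C)=p(x,y)$. They can be computed from the coefficients of $p$ using the roots of
$n$ univariate polynomials of degree $n$ and $\mathcal{O}(n^4)$ arithmetic operations.
\end{theorem}

\begin{proof}
By \eqref{eq:back} we may assume that $p$ is monic. Let $\alpha_1,\ldots,\alpha_n$ be the roots of
$h(x,1)$, counted with multiplicity, so that $h=\prod_{k=1}^n(x-\alpha_ky)$. Each $p(x,\eta_k)$ is monic of
degree $n$. Let $g_k$ be the product of any $k$ of its $n$ monic linear factors, and take the matrix $M$ from
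Lemma~\ref{lem:columns}.

The homogeneous linear part of $M$ is lower bidiagonal, with diagonal entries $x-\alpha_ky$. Hence
the part of $\det M$ of degree $n$ is $h$, and $r=p-\det M$ has degree less than $n$. Since $g_k$ divides both
$p(x,\eta_k)$ and $\det M(x,\eta_k)$, it divides $r(x,\eta_k)$. Lemma~\ref{lem:unique} gives $r=0$.

As for the cost, $g_n=p(x,\eta_n)$, so we only need the roots of $h(x,1)$ and of $p(x,\eta_k)$ for
$k<n$. For column $k$, the recurrence \eqref{eq:rec} at $y=\eta_k$ yields the polynomials in
\eqref{eq:system} in $\mathcal{O}(k^3)$ operations, and the triangular system takes $\mathcal{O}(k^2)$.
The normalization and the computation of all $p(x,\eta_k)$ and $g_k$ take $\mathcal{O}(n^3)$.
\end{proof}
\medskip

As the matrices are $n\times n$, we also obtain the homogeneous version
$\det(xA+yB+zC)=z^np(x/z,y/z)$.
\medskip

\begin{remark}{\rm
Up to signs and transposition, Dickson's matrix is \eqref{eq:ansatz} with the constant $1$ in every
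subdiagonal position. For $n\ge 2$ the part of its determinant of degree $n-1$ is
$\sum_k c_{kk}\prod_{i\ne k}(x-\alpha_iy)$, so already the first linear system for the unknowns is
singular if two of the $\alpha_i$ coincide. This is why his proof needs a factorization and a transversal
line. The pivots of \eqref{eq:system} are the numbers $w_{jk}(\eta_k)$, which do not depend on $p$.
}\end{remark}

\section{Algorithm}\label{sec:alg}

Written out step by step, the proof of Theorem~\ref{thm:main} is the following procedure.

\noindent\rule{\textwidth}{1pt}
\noindent{\bf Algorithm 1.} The input is a polynomial $p\in\CC[x,y]$ of degree $n\ge 1$ and distinct numbers
$\eta_1,\ldots,\eta_n$. The output is an $n\times n$ matrix $xA+yB+C$ with determinant $p$.\\[-0.5em]
\noindent\rule{\textwidth}{0.5pt}
\begin{enumerate}
\item[(1)] Choose $t\in\{0,\ldots,n\}$ with $a=h(1,t)\ne 0$. Replace $p$ by $p(x,y+tx)/a$ and update $h$.
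\item[(2)] Compute the roots $\alpha_1,\ldots,\alpha_n$ of $h(x,1)$. For $k=1,\ldots,n-1$ compute $k$ roots
$\xi_1,\ldots,\xi_k$ of $p(x,\eta_k)$, counted with multiplicity, and set $g_k=\prod_{i=1}^k(x-\xi_i)$.
Set $g_n=p(x,\eta_n)$.
\item[(3)] For $k=1,\ldots,n$:
\begin{enumerate}
\item[a)] Compute $f_j(x)=d_j(x,\eta_k)$ for $j=0,\ldots,k-1$ from \eqref{eq:rec}.
\item[b)] Set $q=g_k-(x-\alpha_k\eta_k)f_{k-1}$.
\item[c)] For $j=k,\ldots,1$, let $\gamma$ be the coefficient of $q$ at $x^{j-1}$, set
$c_{jk}=\gamma/w_{jk}(\eta_k)$, and replace $q$ by $q-\gamma f_{j-1}$.
\end{enumerate}
\item[(4)] Return $\operatorname{diag}(a,1,\ldots,1)\,M(x,y-tx)$, where $M$ is the matrix \eqref{eq:ansatz}.
\end{enumerate}\vspace{-0.5em}
\noindent\rule{\textwidth}{0.5pt}
\medskip

We add three comments.
\begin{itemize}
\item The roots may be selected and ordered arbitrarily, and we never have to decide whether two of
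them are equal.
\item The only test is in Step (1), where any $n+1$ distinct candidates for $t$ will do. Over the
$(n+1)$st roots of unity, the mean of $|h(1,t)|^2$ is the squared Euclidean norm of the
coefficient vector of $h$. If we take the candidate with the largest $|h(1,t)|$, then $|a|$ is at least this norm.
\item We solve $n$ univariate equations of degree $n$. The algorithm in \cite{BP} solves two of degree $n$ and,
for $n=4,5$, two more of lower degree.
\end{itemize}
\medskip

In numerical work the roots are inexact, and multiple roots are very sensitive to perturbations. The next
proposition, which is not needed for Theorem~\ref{thm:main}, shows that the error in the determinant is
controlled by the residuals alone. We write $\|\cdot\|$ for the largest modulus of a coefficient and
$f\bmod g$ for the remainder of $f$ on division by $g$.
\medskip

\begin{proposition}\label{prop:inexact}
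Fix $n$, the numbers $\eta_1,\ldots,\eta_n$, and $R\ge 1$. There is a constant $K$ with the following property.
Let $|\alpha_k|\le R$, let $g_k$ be monic of degree $k$ with $\|g_k\|\le R$ for $k=1,\ldots,n$, and let $M$ be the
matrix from Lemma~\ref{lem:columns}. Then $|c_{jk}|\le K$ for all $j\le k$, and every monic $p$ of degree $n$ satisfies
$$\|p-\det M\|\le K\max\Big\{\big\|h-\textstyle\prod_{k}(x-\alpha_ky)\big\|,\
\max_k\|p(x,\eta_k)\bmod g_k\|\Big\}.$$
\end{proposition}

\begin{proof}
Step (3) divides only by the fixed numbers $w_{jk}(\eta_k)$. So each $c_{jk}$ is a polynomial in the
$\alpha_i$ and the coefficients of the $g_i$, and is therefore bounded.

Write $g=(g_1,\ldots,g_n)$. For $r$ of degree at most $n$, let $L_g(r)$ be the list formed by the homogeneous part of $r$ of degree
$n$ and the remainders $r(x,\eta_k)\bmod g_k$. The map $L_g$ is linear, it depends continuously on $g$,
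and it is injective by Lemma~\ref{lem:unique}. Hence $\|L_g(r)\|$ has a positive minimum $m$ on the compact set
of all admissible $g$ and all $r$ with $\|r\|=1$. It follows that $\|r\|\le\|L_g(r)\|/m$ for every $r$ of degree at most $n$.
For $r=p-\det M$, Lemma~\ref{lem:columns} shows that $\|L_g(r)\|$ is the maximum in the statement.
\end{proof}
\medskip

Suppose that the roots used in Step (2) are exact roots of monic polynomials within $\delta$ of
$h(x,1)$ and $p(x,\eta_k)$, and that the remaining arithmetic is exact. For monic $p$ with bounded
coefficients and small $\delta$, we then get $\|p-\det M\|=\mathcal{O}(\delta)$, whatever the multiplicities of the roots.

\section{Examples}\label{sec:ex}

Both examples are computed exactly. The first polynomial is square-free and the second is not.
\medskip

\begin{example}{\rm
Let $p=x^3-xy^2-y^2+y$. We take $(\alpha_1,\alpha_2,\alpha_3)=(0,1,-1)$ and
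$(\eta_1,\eta_2,\eta_3)=(0,1,2)$. As $p(x,0)=x^3$ and $p(x,1)=x^3-x$, we may choose $g_1=x$ and
$g_2=x^2-1$. The result is
$$x^3-xy^2-y^2+y=\det\left[\begin{matrix}
x & -1 & 0\\
-y & x-y+1 & -1\\
0 & 1-y & x+y-1
\end{matrix}\right].$$
}\end{example}
\medskip

\begin{example}{\rm
Let $p=(x^2-y)^2$, so that all $\alpha_k$ are zero and every restriction of $p$ to a line $y=\eta$ has multiple
roots. We take $(\eta_1,\ldots,\eta_4)=(0,1,4,9)$ and
$$g_1=x,\qquad g_2=(x-1)^2,\qquad g_3=(x-2)(x+2)^2,\qquad g_4=(x^2-9)^2.$$
The first two columns give $d_1=x$ and $d_2=x^2-2x+y$. At $y=4$ we have
$g_3-xd_2=4d_2-24$. Since $w_{13}(4)=12$, this gives $(c_{13},c_{23},c_{33})=(-2,0,4)$. At $y=9$ we have
$d_3=x^3+2x^2+x-108$ and $g_4-xd_3=-2d_3-15d_2+80d_1$. Since $w_{34}(9)=5$ and $w_{24}(9)=40$, we obtain
$$(x^2-y)^2=\det\left[\begin{matrix}
x & 1 & -2 & 0\\
-y & x-2 & 0 & 2\\
0 & 1-y & x+4 & -3\\
0 & 0 & 4-y & x-2
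\end{matrix}\right].$$
The factor $x^2-y$ plays no role in Step (3).
}\end{example}

\section{Conclusions}\label{sec:conc}

One Hessenberg ansatz gives an $n\times n$ determinantal representation of every complex bivariate polynomial
of degree $n\ge 1$, using only univariate roots and triangular systems with pivots fixed in advance. It
covers all the cases in \cite{BP}, as well as the sextics and the higher degrees that their method does not reach.

As in \cite{BP}, the matrices are in general not symmetric, and they may be complex when $p$ is real. We have not
run floating point experiments or estimated how the constant in Proposition~\ref{prop:inexact} grows with
$n$. Which choice of the lines and of the roots gives the best accuracy remains to be studied.

\end{document}
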